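# Tracking the Bayes Risk with a Lack of Prior Data

Claude

*Autonomous unpublished manuscript*

## CONTENTS

I. Introduction
II. The Generic Decision Problems
III. The Sequential Compound Decision Problem
IV. The Lower Bounds
V. The Decision Rule
VI. Final Remarks
References

## I. INTRODUCTION

In the sequential compound decision problem, one statistical problem is faced $n$ times in succession. At step $t$ the decision-maker sees a sample $X_t$ with distribution $\nu_{\theta_t}$, takes one of $K$ decisions, and suffers a random loss. The parameters $\theta_t$ are arbitrary. In the version introduced by B. O. Shubert [12], the distributions and the loss function may be unknown, and only the loss actually suffered is reported.

Performance is measured by the regret $R_n$, the average risk minus the Bayes risk at the empirical distribution of the parameters. The regret can be negative, because a rule may profit from the order in which the parameters come. There are therefore two possible goals: to bound $R_n$ from above, or to bound $|R_n|$. The second goal makes the average risk *converge* to the Bayes risk, so that the order ceases to matter. It is needed, for instance, when populations with equal Bayes risks are to be served equally well [4].

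Shubert's rule sets aside random test steps and discards the losses reported at all other steps. He quotes the rate $n^{-1/3}$ for a game, and he asks whether the discarded losses could speed up convergence and how the rate depends on the family of distributions. Later work can be sorted by the goal and by the information received.

(1) *Upper bound on $R_n$, incurred loss reported.* The discarded losses do help. The rules of P. Auer et al. [2] give $n^{-1/2}$ in a finite game. They give $n^{-1/(q+2)}$ when the Bayes rules can be approximated within $\varepsilon$ by $\exp O(\varepsilon^{-q})$ decision functions.

(2) *Bound on $|R_n|$, all losses reported.* With finitely many experts, the lower side costs nothing in rate. See E. Gofer and Y. Mansour [7], A. Blum et al. [4], and C. Guzmán et al. [8].

(3) *Upper bound on $R_n$ together with inference, incurred loss reported.* Small regret limits how well the decisions can be evaluated or the best one identified. See D. Simchi-Levi and C. Wang [13], and Z. Zhong et al. [15].

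None of these works determines the rate of $|R_n|$ when only the incurred loss is reported. This is our subject. We assume that the losses lie in $[0,1]$ and that the decision-maker knows $n$ and a class containing the true problem. Unless we say otherwise, the parameters are fixed in advance. We prove the following for large $n$, with two decisions in (b)–(e).

(a) In the game with $2\le K\le n$ decisions and all zero-one loss vectors, the minimax value of $|R_n|$ has exact order $\min\{1,(K\log K/n)^{1/3}\}$. Thus Shubert's exponent $1/3$ cannot be improved.

(b) For every $q>0$ there is a class, approximable as in (1), for which the exact order is $n^{-1/(q+3)}$. A rule using only test steps attains it, so on this class the discarded losses gain at most a constant factor.

(c) For densities in a Hölder ball of smoothness $\beta$ in dimension $s$, the order is $n^{-\min\{1/3,\ \beta/(2\beta+s)\}}$, up to a logarithmic factor when $\beta\ge s$. Rules using only test steps, chosen without reference to the losses, cannot beat $n^{-\beta/(3\beta+s)}$. Here the discarded losses gain a power of $n$.

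(d) The gain in (c) disappears if Nature may react to the past. The exact order is then $n^{-\beta/(3\beta+s)}$.

(e) Consider classes that are approximable as in (1), have one-sided rate $n^{-1/(q+2)}$, and contain the game. Their exponents for $|R_n|$ fill exactly the interval from $1/(q+3)$ to $\min\{1/3,1/(q+2)\}$.

The lower bounds start from the conflict in (3). Nature first makes some decisions expensive, so that their total losses remain poorly known. She then steers those totals back to a tie, where the Bayes risk depends on the missing knowledge.

The rule behind (c) uses test steps only to estimate the *value* of the Bayes risk. Most cells of a partition are tested rarely, and a few randomly chosen cells are tested often in order to correct the bias. At the other steps the rule tries to lower its loss when its total is above the estimate, and to raise it otherwise.

## II. THE GENERIC DECISION PROBLEMS

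Let $(\Xi,\mathfrak X)$ be a sample space and let $D=\{1,\dots,K\}$. A *problem* consists of a set $\Theta$, distributions $\nu_\theta$ with densities $f_\theta$ relative to a $\sigma$-finite measure, and random losses $L(\theta,d)\in[0,1]$ with means $\ell(\theta,d)$. Given $\theta$, the losses are independent of the sample.

For a measurable decision function $\pi:\Xi\to D$ and a finitely supported distribution $\tau$ on $\Theta$, put
$$r(\theta,\pi)=\int \ell(\theta,\pi(x))\,d\nu_\theta(x),\qquad r(\tau,\pi)=\int r(\theta,\pi)\,d\tau,\qquad \rho(\tau)=\min_\pi r(\tau,\pi).$$

A *class* $\mathcal C$ is a set of problems with common $\Xi$ and $D$. A finite set $\Pi$ of decision functions is an *$\varepsilon$-net* for $\mathcal C$ if
$$\min_{\pi\in\Pi}r(\tau,\pi)\le\rho(\tau)+\varepsilon\quad\text{for every problem in }\mathcal C\text{ and every }\tau. \tag{2.1}$$
Let $H(\varepsilon)$ be the logarithm of the least size of an $\varepsilon$-net.

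For $K=2$, let $g_\tau=\int[\ell(\theta,2)-\ell(\theta,1)]f_\theta\,d\tau$. If $\pi$ takes decision 1 exactly where a function $g$ is positive, then it differs from the Bayes rule only where $|g_\tau|\le|g_\tau-g|$. Hence
$$r(\tau,\pi)-\rho(\tau)\le\|g_\tau-g\|_1. \tag{2.2}$$

We shall work with three classes.

**The game $\mathcal G_K$.** This is a single problem with no sample, with $\Theta=\{0,1\}^K$ and $L(\theta,d)=\theta_d$. The set $D$ is a $0$-net. A two-decision class *contains the game* if one of its problems has four parameters with a common sample distribution and with the four loss vectors in $\{0,1\}^2$.

**The hidden-coordinate class $\mathcal S_q$, $q>0$.** Let $K=2$, and let $\Xi=\{-1,1\}^{\mathbb N}$ carry the uniform product measure. Put $\alpha_j=(\log(j+2))^{-1/q}$. For $j\ge1$, the $j$-th problem has eight parameters $\theta=(\sigma,y_1,y_2)\in\{-1,1\}\times\{0,1\}^2$, with
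$$f_\theta(x)=1+\sigma\alpha_jx_j,\qquad L(\theta,d)=y_d .$$
The four decision functions depending only on $x_j$ form a $0$-net for this problem. The two constants form an $\alpha_j$-net, by (2.2). Consequently $H(\varepsilon)\le\varepsilon^{-q}+\log2$ for the class.

**The Hölder class $\mathcal H_{\beta,s}$.** Let $K=2$, $\Xi=[0,1]^s$, $\beta>0$ and $\Lambda\ge2$. The *Hölder ball* consists of the functions whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $\Lambda$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$. The class consists of all problems whose Lebesgue densities lie in this ball, with arbitrary losses. It contains the game.

For this class we always write $q=s/\beta$. The ball contains every $g_\tau$, and it can be covered by $\exp O(\varepsilon^{-q})$ balls of radius $\varepsilon$ in the supremum norm [9]. By (2.2), $H(\varepsilon)=O(\varepsilon^{-q})$.

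Positive constants $c,C$ may change from line to line. Except in Theorem 1, they may depend on the class.

## III. THE SEQUENTIAL COMPOUND DECISION PROBLEM

Given $\theta_1,\dots,\theta_n$, the samples $X_t$ and loss vectors $L_t(\cdot)$ are drawn independently at different steps. The *record* at time $t$ is $(X_i,d_i,L_i(d_i))_{i\le t}$. A rule chooses $d_t$, possibly at random, from $X_t$ and the preceding record. With $\tau_t$ the empirical distribution of $\theta_1,\dots,\theta_t$, define
$$S_t=\sum_{i\le t}L_i(d_i),\qquad V_t=t\rho(\tau_t)=\min_\pi\sum_{i\le t}r(\theta_i,\pi),\qquad R_n=\frac1n\mathbf E(S_n-V_n).$$

A rule has *type $(a,b)$* on $\mathcal C$ if $-b\le R_n\le a$ for every problem in $\mathcal C$ and every sequence. Put
$$R_n^+(\mathcal C)=\inf\sup R_n,\qquad A_n(\mathcal C)=\inf\sup|R_n|,$$
with infima over rules and suprema over problems and sequences. Let $A_n^*(\mathcal C)\ge A_n(\mathcal C)$ be the corresponding value against a *reacting Nature*, who may choose $\theta_t$ at random after seeing the record at time $t-1$.

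In a *test-step rule*, the test steps are selected using only the samples and coin tosses. The decision at a test step is uniform on $D$, and the losses at other steps are never used. Shubert's rule is of this kind.

Every problem used in our lower bounds on $|R_n|$ has a parameter with zero loss. Continuing a sequence with this parameter shows that a rule of type $(a,b)$ satisfies
$$-bn\le\mathbf E(S_t-V_t)\le an\qquad(t\le n). \tag{3.1}$$

A *scheme* is a random choice by Nature, made in advance as follows. She draws some hidden variables, which determine the problem. Given these, she draws the $\theta_t$ independently. Write
$$\bar V_t=\min_\pi\sum_{i\le t}\mathbf E\{r(\theta_i,\pi)\mid\text{hidden variables}\}.$$

**Lemma 1.** *Let $P,P'$ be schemes whose problems each have a zero-loss parameter and a $0$-net of size at most $J$. Let a rule have type $(a,b)$, let $u<v\le n$, and let $\delta$ be the total variation distance between the two laws of the record at time $v$. Then*
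$$|\mathbf E(\bar V_v-\bar V_u)-\mathbf E'(\bar V_v-\bar V_u)|\le2(a+b)n+\delta(v-u)+\sqrt{2n\log J}.$$

**Proof.** Hoeffding's maximal inequality gives $0\le\mathbf E(\bar V_t-V_t)\le\sqrt{(n/2)\log J}$. By (3.1), $\mathbf E(\bar V_v-\bar V_u)$ therefore differs from $\mathbf E(S_v-S_u)$ by at most $(a+b)n+\sqrt{(n/2)\log J}$. The same holds under $P'$. Finally, $S_v-S_u$ is a function of the record with values in $[0,v-u]$. ∎

We shall twice use the following consequence of $e^{-x}\le1-x+x^2/2$ for $x\ge0$:
$$\mathbf Ee^{\lambda(\mathbf EZ-Z)}\le e^{\lambda^2\mathbf EZ^2/2}\qquad(Z\ge0,\ \lambda\ge0). \tag{3.2}$$

The next lemma supplies the upper bounds that our examples will match. It combines the exponential weighting of [2] with the observation of [7] that such weighting never beats the best expert.

**Lemma 2.** *Let $\Pi$ be an $\varepsilon$-net for $\mathcal C$ with $h=\log|\Pi|>0$. Let $0<p\le1/2$ and $b=\sqrt{2Kh/(pn)}$.*

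*(i) Some rule has type $(\varepsilon+p+2\sqrt{Kh/n},\ b)$.*

*(ii) Some test-step rule has type $(\varepsilon+p+3b,\ b)$, even against a reacting Nature.*

**Proof.** Make each step a test with probability $p$. Otherwise follow a decision function drawn with probabilities $Q_t(\pi)\propto\exp(-\eta\sum_{i<t}\hat\ell_i(\pi))$. Let $P_t(d)$ be the resulting conditional probability of decision $d$. In the two cases take, respectively,
$$\hat\ell_t(\pi)=\frac{L_t(d_t)\,I\{d_t=\pi(X_t)\}}{P_t(d_t)},\qquad \hat\ell_t(\pi)=\frac Kp\,L_t(d_t)\,I\{\text{test},\ d_t=\pi(X_t)\}.$$
Given the past and $\theta_t$, each estimate is nonnegative, with mean $r(\theta_t,\pi)$ and second moment at most $K/p$.

Put $m_t=\sum_\pi Q_t(\pi)\hat\ell_t(\pi)$ and $\hat L=\min_{\pi\in\Pi}\sum_t\hat\ell_t(\pi)$. The quantities $-\eta^{-1}\log\sum_\pi Q_t(\pi)e^{-\eta\hat\ell_t(\pi)}$ telescope to a number in $[\hat L,\hat L+h/\eta]$. Jensen's inequality and the quadratic bound on $e^{-x}$ give
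$$\hat L\le\sum_tm_t\le\hat L+\frac h\eta+\frac\eta2\sum_{t,\pi}Q_t(\pi)\hat\ell_t(\pi)^2. \tag{3.3}$$
The total risk of uniform decisions lies between $V_n$ and $n$, so
$$(1-p)\mathbf E\sum_t m_t+p\,\mathbf EV_n\le\mathbf ES_n\le\mathbf E\sum_t m_t+pn .$$
Applying (3.2) conditionally at each step gives $\mathbf E\max_\pi\sum_t[r(\theta_t,\pi)-\hat\ell_t(\pi)]\le bn$. Hence $R_n\ge-b$ in both cases.

In case (i), $\mathbf E\hat L\le V_n+\varepsilon n$ and $\mathbf E\sum_\pi Q_t(\pi)\hat\ell_t(\pi)^2\le K/(1-p)\le2K$. Optimizing $\eta$ proves the claim.

In case (ii), the last two terms of (3.3) have expectation at most $bn$ for the best $\eta$. We may assume $Kh\le pn$, since otherwise $b>1$. Then $\lambda=\sqrt{hp/(Kn)}\le p/K$, and the inequality $e^x\le1+x+x^2$ for $x\le1$ yields
$$\mathbf E\max_\pi\sum_t[\hat\ell_t(\pi)-r(\theta_t,\pi)]\le h/\lambda+\lambda Kn/p\le2bn.$$
Thus $\mathbf E\hat L\le\mathbf EV_n+\varepsilon n+2bn$, which proves (ii). ∎

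For $K=2$ and $H(\varepsilon)=O(\varepsilon^{-q})$, take $p=\varepsilon$ and optimize. This gives
$$R_n^+\le Cn^{-1/(q+2)},\qquad A_n\le A_n^*\le Cn^{-1/(q+3)}, \tag{3.4}$$
the second bound being attained by a test-step rule.

Our last lemma is Assouad's standard construction (see [14]), stated for an observer who chooses what to observe.

**Lemma 3.** *For every $N\ge1$ there are functions $\varphi_\omega=\sum_B\omega_B\varphi_B$, indexed by sign vectors $\omega$, with the following properties. The $\varphi_B$ have disjoint supports and integral zero, $|\varphi_\omega|\le1/2$, and $1\pm\varphi_\omega$ lie in the Hölder ball.*

*Moreover, let $\omega$ be uniform. Let an observer see finitely many independent uniform samples $X_t$ and request, adaptively, conditionally independent signs with means $\varphi_\omega(X_t)$. If the expected number of requests is at most $N$, then every function $\psi:\Xi\to[-1,1]$ that the observer constructs satisfies*
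$$\mathbf E\int(|\varphi_\omega|-\psi\varphi_\omega)\ge cN^{-1/(q+2)}.$$

**Proof.** Divide $\Xi$ into $M=\lceil N^{1/(2\beta+s)}\rceil^s$ equal cubes $B$. Fix a nonzero smooth function supported inside the unit cube, bounded by 1 and with integral zero. Let $\varphi_B$ be its copy on $B$, multiplied by $\gamma=c_1M^{-1/q}$. For small $c_1$ the first assertions hold.

Reversing $\omega_B$ changes the law of the observations by a Kullback–Leibler divergence of at most $C\gamma^2$ times the expected number of requests in $B$. By Pinsker's and Jensen's inequalities, the corresponding total variation distance, averaged over $B$ and $\omega$, is at most $C\gamma\sqrt{N/M}\le Cc_1\le1/2$. Pairing the sign vectors that differ at $B$ gives $\mathbf E\int\psi\varphi_\omega\le\frac12\int|\varphi_\omega|$. Since $\int|\varphi_\omega|=c\gamma$, the lemma follows. ∎

## IV. THE LOWER BOUNDS

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $2\le K\le n$, $0<a\le c$, and a rule has type $(a,b)$ on $\mathcal G_K$, then*
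$$a+b\ge c\min\Big\{1,\sqrt{\frac{K\log K}{an}}\Big\}. \tag{4.1}$$
*For these $n$ and $K$, $A_n(\mathcal G_K)$ has exact order $\min\{1,(K\log K/n)^{1/3}\}$.*

**Proof.** Let $w$ be $c_0$ times the minimum in (4.1), where $c_0\le1/100$ is an absolute constant fixed below. Put $m=\lfloor n/2\rfloor$ and $k=K-1$. Once $c_0$ is fixed, we can choose $c$ and $n_0$ so that
$$\sqrt{2n\log K}\le nw/100,\qquad mw\ge1. \tag{4.2}$$

The hidden variables are $\mu_1,\dots,\mu_k$, uniform on $[1/4,3/4]$, and an index $I$, uniform on $\{1,\dots,k\}$, all independent. Put $z=\mu$ under $P$ and $z=\mu+we_I$ under $P'$, where $e_I$ is the $I$-th unit vector. The losses are conditionally independent:

- In the first $m$ steps, decision $K$ has loss 0, and decision $i\le k$ has a Bernoulli loss with mean $\mu_i$.
- In the next $m$ steps, decision $K$ has loss 1, and decision $i\le k$ has a Bernoulli loss with mean $1-z_i$.

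At time $m+j$, the mean total loss of decision $K$ is $j$, and that of decision $i$ is $j+m\mu_i-jz_i$. Under $P$, therefore, $\bar V_{m+j}=j$ for all $j\le m$. Under $P'$ this remains true for $j\le m-4mw$, whereas $\bar V_{2m}=m-mw$. Lemma 1 with $v=2m$ and $u=2m-\lceil4mw\rceil$ gives
$$mw\le2(a+b)n+5\delta mw+nw/100 .$$
If $\delta\le1/10$, then $a+b\ge w/13$, which is (4.1). It remains to bound $\delta$.

Let $Y$ be the record at time $m$, and let $T_i$ count the uses of decision $i$ in it. The pair $(\mu,Y)$ has the same law under both schemes. Since $V_m=0$, (3.1) gives
$$\sum_{i\le k}\mathbf ET_i\le4an. \tag{4.3}$$
Given $Y$, the $\mu_i$ are independent. Their densities $f_i(x)$ are proportional to $x^{N_i}(1-x)^{T_i-N_i}$ on $[1/4,3/4]$, where $N_i$ is the total observed loss of decision $i$.

The rest of the record is generated from $(Y,z)$ in the same way under both schemes. On $(Y,z)$, the absolutely continuous part of $P'$ has density
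$$Z=\frac1k\sum_iZ_i,\qquad Z_i=\frac{f_i(z_i-w)}{f_i(z_i)},$$
with respect to $P$. Hence $\delta\le\mathbf E(1-Z)_+$.

Let $W_i$ be the log-likelihood ratio of the observed losses of decision $i$ for the mean $\mu_i$ against the mean $\mu_i+w$, and put $W=W_I$. Then $\mathbf Ee^{-W}=1$. One observation contributes divergence at most $10w^2$, so (4.3) gives
$$\mathbf EW\le40w^2an/k\le80c_0^2\log K. \tag{4.4}$$
For $\lambda\ge1$, a change of variable shows that
$$\mathbf E\min(Z_i,\lambda)=\mathbf E\int\min\{f_i(x),\lambda f_i(x+w)\}\,dx=\mathbf E\min\Big\{1,\frac{\lambda f_i(\mu_i+w)}{f_i(\mu_i)}\Big\}.$$
The ratio $f_i(\mu_i+w)/f_i(\mu_i)$ equals $e^{-W_i}$ unless $\mu_i+w>3/4$, an event of probability $2w$. Thus
$$1-\frac1k\sum_i\mathbf E\min(Z_i,\lambda)\le2w+\mathbf E(1-\lambda e^{-W})_+. \tag{4.5}$$

Given $Y$, the variables $\min(Z_i,\lambda)$ are independent under $P$, with means at most 1 and variances at most $\lambda$. It follows that
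$$\delta\le\sqrt{\lambda/k}+2w+P\{W>\log\lambda\}.$$
Take $\lambda=\sqrt K$. Since $\mathbf EW_+\le\mathbf EW+\mathbf Ee^{-W}$, Markov's inequality and (4.4) give
$$\delta\le\sqrt2K^{-1/4}+2c_0+160c_0^2+2/\log K .$$
This is at most $1/10$ for all $c_0\le1/100$ once $K$ exceeds an absolute constant $K_0$.

For $K\le K_0$, use convexity, (4.5) with $\lambda=1$, and Pinsker's inequality:
$$\delta\le\frac1k\sum_i\mathbf E(1-Z_i)_+\le2w+\sqrt{\mathbf EW/2}\le2c_0+c_0\sqrt{40\log K_0}.$$
Choose $c_0$ so that this too is at most $1/10$. This proves (4.1).

Taking $a=b$ gives the lower bound on $A_n$. Lemma 2 with $\Pi=D$ gives the upper bound. ∎

In particular, for two decisions, every rule with $R_n\le Cn^{-1/2}$ on all sequences has $R_n\le-cn^{-1/4}$ on some sequence, once $n$ is large.

**Theorem 2.** *For every $q>0$ and all large $n$,*
$$cn^{-1/(q+3)}\le A_n(\mathcal S_q)\le Cn^{-1/(q+3)},$$
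*and a test-step rule attains the upper bound.*

**Proof.** The upper bound is (3.4). For the lower bound, let a rule have type $(a,a)$, where we may assume $n^{-1/2}\le a\le1$. Put
$$m=\lfloor n/3\rfloor,\quad h=(an)^{q/(q+2)},\quad M=\lceil e^h\rceil,\quad w=\min\{2^{-1/q},\tfrac18\}\,(an)^{-1/(q+2)}.$$
For large $n$ we have $mw\ge1$, $e^{h/2}\ge n^2$, and $w\le\alpha_j$ for all $j\le M$.

In both schemes the index $I$ of the problem is uniform on $\{1,\dots,M\}$.

- In the first $2m$ steps, $y_1=0$ and $y_2$ is a fair bit. Under $P$, $\sigma$ is an independent fair sign. Under $P'$, its conditional mean is $(2y_2-1)w/\alpha_I$.
- In the next $m$ steps, $(y_1,y_2)=(1,0)$ and $\sigma$ is a fair sign.

The samples are independent and uniform under both schemes. In the first $2m$ steps, the mean loss of decision 2 given the sample $x$ is $1/2$ under $P$ and $(1+wx_I)/2$ under $P'$.

Consequently $\bar V_{2m+j}=j$ for all $j\le m$ under $P$. Under $P'$ this holds for $j\le m-mw$, whereas $\bar V_{3m}=m-mw/2$. Lemma 1 with $v=3m$ and $u=3m-\lceil mw\rceil$ gives
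$$mw/2\le4an+2\delta mw+\sqrt{2n\log4}. \tag{4.6}$$

We claim that $\delta\le1/8$. The rule may choose when to take decision 2 after inspecting the sample, so we bound the likelihood ratio for all such choices at once. For $\xi\in\{-1,0,1\}^{2m}$ put
$$Z(\xi)=\frac1M\sum_{j\le M}\ \prod_{t\le2m}(1+w\xi_tX_{t,j}).$$
The likelihood ratio of the record is $Z(\xi^*)$, where $\xi_t^*=(2L_t(2)-1)I\{d_t=2\}$.

Since $V_{2m}=0$, (3.1) shows that the expected number of nonzero entries of $\xi^*$ under $P$ is at most $2an$. This number exceeds $32an$ with probability at most $1/16$.

Now fix $\xi$ with at most $32an$ nonzero entries. Under $P$, the $M$ products in $Z(\xi)$ are independent and nonnegative. They have mean 1 and second moment at most $e^{32anw^2}\le e^{h/2}$. By (3.2),
$$P\{Z(\xi)<31/32\}\le\exp(-Me^{-h/2}/2048)\le\exp(-n^2/2048).$$
There are at most $3^n$ vectors $\xi$. Hence, for large $n$,
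$$\delta=\mathbf E(1-Z(\xi^*))_+\le\tfrac1{16}+\tfrac1{32}+3^ne^{-n^2/2048}\le\tfrac18 .$$

Because $w\ge cn^{-1/(q+2)}$, the last term of (4.6) is $o(nw)$. Thus $a\ge cw$, that is, $a^{q+3}\ge c/n$. ∎

**Theorem 3.** *Let $\mathcal H=\mathcal H_{\beta,s}$ and $q=s/\beta$. For all large $n$:*

*(i) $R_n^+(\mathcal H)\ge cn^{-1/(q+2)}$;*

*(ii) every test-step rule has $\sup R_n\ge cn^{-1/(q+3)}$ on $\mathcal H$;*

*(iii) $cn^{-1/(q+3)}\le A_n^*(\mathcal H)\le Cn^{-1/(q+3)}$.*

**Proof.** Part (i) is the usual bound from classification. Draw $\omega$ as in Lemma 3. At each step toss a fair coin between the density $1+\varphi_\omega$ with losses $(0,1)$ and the density $1-\varphi_\omega$ with losses $(1,0)$. The samples are then uniform. By concavity of $\rho$,
$$\mathbf EV_n\le\frac n2\Big(1-\int|\varphi_\omega|\Big).$$
Let $\psi_t(x)$ be the conditional probability of decision 1 minus that of decision 2, given the past and $X_t=x$. The expected loss at step $t$ is $\frac12(1-\mathbf E\int\psi_t\varphi_\omega)$. If the rule uses at most $N$ losses in expectation, with $N\ge1$, Lemma 3 gives
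$$\sup R_n\ge cN^{-1/(q+2)}. \tag{4.7}$$
Taking $N=n$ proves (i).

For (ii), let $N_0$ be the expected number of tests when the samples are uniform. The constant sequence with uniform density and losses $(0,1)$ has $R_n\ge N_0/(2n)$. Combine this with (4.7) for $N=\max(N_0,1)$.

For (iii), the upper bound is (3.4). Let a rule have type $(a,a)$ against a reacting Nature, with $n^{-1/2}\le a\le1$. Put $m=\lfloor n/2\rfloor$ and $N=4an$. Use the problem that pairs every density $1\pm\varphi_\omega$ with every zero-one loss vector.

Draw $\omega$ uniformly. In each of the first $m$ steps, toss a fair coin between the density $1+\varphi_\omega$ with losses $(0,1)$ and the density $1-\varphi_\omega$ with losses $(0,0)$. In the next $m$ steps do the same with the two decisions interchanged and $\omega$ replaced by $\omega'$.

Under $P$, take $\omega'=\omega$. Under $P'$, draw $\omega'$ afresh from the posterior distribution of $\omega$ given the record at time $m$. That record and $\omega'$ have the same joint law in both cases. Therefore $\mathbf ES_{2m}=\mathbf E'S_{2m}$, and (3.1) gives
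$$|\mathbf EV_{2m}-\mathbf E'V_{2m}|\le2an. \tag{4.8}$$

If each of the four choices occurred exactly $m/2$ times, $V_{2m}$ would equal
$$\frac m2\int\min(1+\varphi_\omega,1+\varphi_{\omega'})=\frac m2-\frac m4\int|\varphi_\omega-\varphi_{\omega'}|.$$
The actual counts are binomial, and changing one parameter changes $V_{2m}$ by at most 1. The expected error in this formula is thus at most $\sqrt m$.

In the first $m$ steps, each use of decision 2 costs at least $1/4$ in conditional expectation, and $V_m=0$. By (3.1), it is used at most $N$ times in expectation. Lemma 3 with $\psi=\operatorname{sign}\varphi_{\omega'}$ gives
$$\mathbf E'\int|\varphi_\omega-\varphi_{\omega'}|\ge cN^{-1/(q+2)}.$$
Under $P$ the integral vanishes. Now (4.8) yields $2an\ge cn(an)^{-1/(q+2)}-2\sqrt n$, and hence $a^{q+3}\ge c/n$ for large $n$. ∎

## V. THE DECISION RULE

We now construct a rule for $\mathcal H_{\beta,s}$ against sequences fixed in advance. Put $\varepsilon=n^{-1/(q+2)}$, and take an $\varepsilon$-net $\Pi$ with $\log|\Pi|\le C\varepsilon^{-q}$. Divide $\Xi$ into $M=\lceil\varepsilon^{-1/\beta}\rceil^s$ equal cubes $B$.

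Let $\kappa(x,x')$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\lceil\beta\rceil-1$ on each cube. It vanishes unless $x$ and $x'$ lie in the same cube, and $|\kappa|\le CM$ by scaling. By Taylor's formula, the projection changes a function in the Hölder ball by at most $C\varepsilon$ at every point.

**The tests.** Choose $p=2^{-J}$ within a factor 2 of $(\log n/n)^{1/3}$, and put $p_j=2^jp$ for $0\le j\le J$. Give the cubes independent *depths* $J_B\in\{0,\dots,J\}$ with
$$P\{J_B\ge j\}=2^{-j}.$$
Let $U_t$ be uniform on $[0,1]$ and $d_t^\circ$ uniform on $D$, all independent. If $X_t\in B$, step $t$ is a test when $U_t\le p_{J_B}$, and is active otherwise.

**The estimate.** Define
$$\hat F^j_{t,d}(x)=\frac2{p_j}\sum_{i\le t}I\{U_i\le p_j,\ d_i^\circ=d\}\,L_i(d)\,\kappa(x,X_i),\qquad v_t^j(B)=\int_B\min_d\hat F^j_{t,d},$$
$$\hat V_t=\sum_B\Big[v_t^0(B)+\sum_{j=1}^{J_B}2^j\big(v_t^j(B)-v_t^{j-1}(B)\big)\Big]. \tag{5.1}$$
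Only losses reported at test steps enter (5.1).

Corrections of this form come from multilevel Monte Carlo. They are applied to expected maxima in [6] and to optimal values in contextual decision processes in [10]. Random depths appear in [11], and the related method of precision sampling in [1].

**The active steps.** We use the algorithm Exp4.P [3, Theorem 2]. Consider two decisions, horizon $n$, a fixed sequence of samples and rewards in $[0,1]$, and $N$ experts, one of which decides uniformly. If $\log(N/\delta)\le2n$, then with probability at least $1-\delta$ the algorithm's total reward is at least that of the best expert minus $6\sqrt{2n\log(N/\delta)}$.

We take $\delta=n^{-3}$, with $\Pi$ and the uniform expert as the experts. A *lowering run* is a fresh copy of this algorithm with rewards $1-L$. A *raising run* is a fresh copy with rewards $L$. Runs skip the test steps.

The rule $(*)$ acts as follows at step $t$.

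1. The mode is *lowering* if $S_{t-1}>\hat V_{t-1}$ and *raising* otherwise. If $t=1$ or the mode has changed, start a new run of that kind.
2. At a test step, take $d_t=d_t^\circ$. At an active step, take the decision of the current run.

**Theorem 4.** *For all large $n$, every problem in $\mathcal H_{\beta,s}$ and every sequence fixed in advance, the rule $(*)$ satisfies*
$$\frac1n\,\mathbf E\max_{t\le n}|S_t-V_t|\le C\big(n^{-\beta/(2\beta+s)}+n^{-1/3}(\log n)^{4/3}\big). \tag{5.2}$$
*Hence $A_n(\mathcal H_{\beta,s})$ is at most the right-hand side of (5.2). It is at least $c\,(n^{-\beta/(2\beta+s)}+n^{-1/3})$.*

**Proof.** The lower bound follows from Theorem 3(i) and Theorem 1, because the class contains the game. We turn to (5.2).

The number $T$ of tests satisfies
$$\mathbf ET\le n\sum_{j=0}^J2^{-j}p_j=(J+1)pn. \tag{5.3}$$

Next we bound $\mathcal E=\max_t|\hat V_t-V_t|$. Put $F_{t,d}=\sum_{i\le t}\ell(\theta_i,d)f_{\theta_i}$, so that $V_t=\int\min_dF_{t,d}$. Let $\bar F_{t,d}$ be the projection of $F_{t,d}$, and let $v_t(B)=\int_B\min_d\bar F_{t,d}$. Then
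$$\Big|V_t-\sum_Bv_t(B)\Big|\le C\varepsilon n. \tag{5.4}$$

For fixed $x$, the difference $\hat F^j_{t,d}(x)-\bar F_{t,d}(x)$ is a partial sum of independent centered variables. Since $\nu_\theta(B)\le\Lambda/M$, their total variance is at most $CMn/p_j$. Doob's inequality, followed by Minkowski's inequality for the integral over $B$, gives
$$\mathbf E\max_t|v_t^j(B)-v_t(B)|^2\le\frac{Cn}{Mp_j}. \tag{5.5}$$
As $p_J=1$, it follows that
$$\mathbf E\max_t\Big|\sum_B\big(v_t^J(B)-v_t(B)\big)\Big|\le C\sqrt{Mn}\le C\varepsilon n. \tag{5.6}$$

Write $y_t^j(B)=v_t^j(B)-v_t^{j-1}(B)$ and $\zeta_B^j=2^jI\{J_B\ge j\}$. By (5.1),
$$\hat V_t-\sum_Bv_t^J(B)=\sum_{j=1}^J\sum_B(\zeta_B^j-1)\,y_t^j(B).$$
For fixed $j$, the $\zeta_B^j$ are independent, with mean 1 and second moment $2^j$. They are also independent of all the $y_t^j(B)$, because the parameters are fixed in advance.

Condition on the $y_t^j(B)$, symmetrize, and apply the maximal inequality for $2n$ Rademacher sums. With Jensen's inequality and (5.5), this gives
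$$\mathbf E\max_t\Big|\sum_B(\zeta_B^j-1)y_t^j(B)\Big|\le2\sqrt{2\log(2n)}\,\Big(2^j\sum_B\mathbf E\max_ty_t^j(B)^2\Big)^{1/2}\le C\sqrt{\frac{n\log n}p}.$$
The number of cubes has cancelled from this bound. Summing over $j$ and using (5.4) and (5.6), we obtain
$$\mathbf E\mathcal E\le C\varepsilon n+CJ\sqrt{n\log n/p}. \tag{5.7}$$

We now examine the runs. For every $u<n$, imagine one run of each kind started at step $u+1$ and continued to the end, each with its own randomization. The actual runs may be taken to be initial segments of these.

Conditionally on the samples, loss vectors and test variables, each imagined run faces a fixed sequence. Apply the bound for Exp4.P to every initial segment, padding with zero rewards. Also apply Hoeffding's inequality to $\sum_{u<i\le t}[L_i(\pi(X_i))-r(\theta_i,\pi)]$ for all $u<t$ and $\pi\in\Pi$. Note that $\sqrt{n\log(n|\Pi|)}\le C\varepsilon n$.

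A union bound shows that, outside an event of probability $C/n$, the following holds whenever a run starts at step $u+1$ and is still in force at step $t$:
$$S_t-S_u\le\min_{\pi\in\Pi}\sum_{u<i\le t}r(\theta_i,\pi)+T+C\varepsilon n\qquad\text{(lowering run)},$$
$$S_t-S_u\ge\max_{\pi\in\Pi}\sum_{u<i\le t}r(\theta_i,\pi)-T-C\varepsilon n\qquad\text{(raising run)}.$$

The increments of $V$ satisfy
$$\min_{\pi\in\Pi}\sum_{u<i\le t}r(\theta_i,\pi)-\varepsilon n\ \le\ V_t-V_u\ \le\ \max_{\pi\in\Pi}\sum_{u<i\le t}r(\theta_i,\pi)+\varepsilon n.$$
The left inequality follows from (2.1), since the minimum of a sum is at least the sum of the minima. For the right inequality, take a member of $\Pi$ that is nearly Bayes for the first $u$ steps and use it for all $t$ steps.

Put $\Delta_t=S_t-V_t$. We have shown that $\Delta_t-\Delta_u\le T+C\varepsilon n$ during a lowering run, and $\Delta_t-\Delta_u\ge-T-C\varepsilon n$ during a raising run. Also $|\Delta_t-\Delta_{t-1}|\le1$ at every step.

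Suppose step $t$ belongs to a lowering run started at $u+1$. The mode at step $t$ shows that $\Delta_{t-1}\ge-\mathcal E$. Either $u=0$ or the mode at step $u$ was raising, and in both cases $\Delta_u\le\mathcal E+1$. Therefore
$$-\mathcal E-1\le\Delta_t\le\mathcal E+1+T+C\varepsilon n.$$
A raising run gives the same bounds for $-\Delta_t$. On the exceptional event we use $|\Delta_t|\le n$. Altogether,
$$\mathbf E\max_t|\Delta_t|\le\mathbf E\mathcal E+\mathbf ET+C\varepsilon n.$$
Substituting (5.3), (5.7) and $J\le C\log n$ proves (5.2). ∎

Call a two-decision class *of order $q$* if it contains the game, satisfies $H(\varepsilon)=O(\varepsilon^{-q})$, and has $R_n^+\ge cn^{-1/(q+2)}$ for large $n$. By (3.4), all classes of order $q$ have the same one-sided rate.

**Theorem 5.** *Let $q>0$. Every class of order $q$ satisfies, for large $n$,*
$$c\,n^{-\min\{1/3,\,1/(q+2)\}}\le A_n\le C\,n^{-1/(q+3)}.$$
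*Conversely, whenever $1/(q+3)\le\gamma\le\min\{1/3,1/(q+2)\}$, some class of order $q$ has $A_n=n^{-\gamma+o(1)}$.*

**Proof.** The inequalities follow from Theorem 1, from $A_n\ge R_n^+$, and from (3.4). By Theorems 3(i) and 4, the class $\mathcal H_{1/q,1}$ has order $q$ and attains the largest $\gamma$.

For any smaller $\gamma$ in the interval, $q'=1/\gamma-3$ lies in $(0,q]$. Take the union of $\mathcal H_{1/q,1}$ and $\mathcal S_{q'}$ on the disjoint union of their sample spaces. This class has order $q$. The first sample reveals which part contains the problem, so $A_n$ is the larger of the values for the two parts. By Theorems 2 and 4, it has exact order $n^{-\gamma}$. ∎

## VI. FINAL REMARKS

In Theorem 2 the decision-maker does not know which coordinate matters. When $q>2$, the same rate holds for a single, completely known problem. Pool the problems of $\mathcal S_q$ into one with a countable parameter set, which preserves the lower bound. Every $g_\tau$ then lies in twice the absolutely convex hull of $\{1\}\cup\{\alpha_jx_j:j\ge1\}$, a set with metric entropy $O(\varepsilon^{-q})$ in $L^2$. In a Hilbert space, such a bound with $q>2$ passes to the absolutely convex hull [5]. Hence (2.2) and (3.4) give the matching upper bound. We do not know the slowest possible rate for a single known problem when $q\le2$.

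For $\beta<s$, Theorem 4 gives the exact order. For $\beta\ge s$, a factor $(\log n)^{4/3}$ separates the bounds, and we have not determined whether some logarithm is necessary. The bound (5.2) controls the realized average loss in the mean, as well as the average risk. Our rules use the horizon, and the rule $(*)$ also uses the smoothness. Whether (5.2) can be attained without knowing $\beta$ is left open.
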